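Claude

*Autonomous unpublished manuscript*

UDC 517.977

# A GROTHENDIECK INEQUALITY FOR LINEAR CONTROL SYSTEMS AND THE ACCURACY OF LAGRANGE MULTIPLIERS UNDER PHASE CONSTRAINTS

**Abstract.** A quadratic form is maximized over the solutions of a homogeneous linear control system with bounded measurable coefficients, under centered ellipsoidal constraints which bound the state and the control at each instant. The system consists of sectors coupled only through the functional, each with at most $n$ constrained phase coordinates and $m$ constraints. For a nonnegative functional of Bolza type we prove that bounded multipliers which make the Lagrange function concave determine the maximum within a factor $C(n+\log 2m)$. The constant is absolute. In particular, it does not depend on the horizon, the coefficients, or the numbers of sectors, controls and unconstrained phase coordinates. An indefinite functional adds one logarithmic term. Each term is of the right order. The proof extends Grothendieck's inequality to spaces of trajectories.

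Krivenkov ($^1$) sought optimality conditions which use only inequalities and bounded multipliers and remain usable in large economic problems with phase constraints. For quadratic data he showed that the first-order conditions are sufficient when the Lagrange function is concave. A nonconvex problem need not have such multipliers. However, any nonnegative multipliers which make the Lagrange function concave give an upper bound for the optimal value $V$. Let $V^*$ be the best of these bounds. The usefulness of the condition in large problems depends on whether $V^*/V$ grows with the horizon and the size of the model.

We answer this question for linear dynamics and centered ellipsoidal constraints, under assumptions $B_1$–$B_3$ below. If $W$ is the supremum of the modulus of the functional on the admissible set and $V>0$, then

$$V\le V^*\le C\Big(n+\log 2m+\log\frac WV\Big)V .$$

Here $n$ and $m$ refer to a single sector. No rank condition or restriction on the order of the phase constraints is imposed. Constraints which are not centered are treated in Corollary 2, given a strictly admissible process. Nonlinear dynamics and quadratic equality constraints are not considered.

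When only the individual controls are bounded, an absolute bound for nonnegative functionals follows from the theorems of Grothendieck ($^2$) and Nesterov ($^3$). Logarithmic losses for indefinite forms on a cube are studied in ($^{4,5,6}$). For general centered ellipsoids, the estimate of Nemirovski, Roos and Terlaky ($^7$) and the approximate S-lemma ($^8$), applied to control in ($^9$), involve the logarithm of the total number of constraints. For $N$ time steps this is at least $\log mN$, and in continuous time it gives nothing. Grothendieck's inequality is also known for certain subspaces of $L^\infty$, notably $H^\infty$ (see ($^{10,11}$)). For one fixed system of the kind considered here it holds trivially, with a constant depending on the coefficients and the horizon. Our result removes this dependence.

We follow the familiar proof of Grothendieck's inequality by truncation of random sums (see ($^{12}$), Ch. 1). The difficulty is that a truncated trajectory no longer satisfies the equations of motion, and the corrections may accumulate over time. We overcome it by a hierarchy of divisions of the time axis whose depth depends only on $n$. The idea of such a hierarchy is borrowed from Simon's factorization forests for finite semigroups ($^{13}$).

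Throughout, $C$ denotes absolute constants and $|\cdot|$ the Euclidean norm.

## I. Problem A

Let $F_0,\dots,F_N$ be subspaces of dimension $n\ge1$ in a finite-dimensional Euclidean space $H$, and let $P_i$ be the orthogonal projection onto $F_i$. A **path** on an integer interval $I=[a,b]$, $a<b$, is a sequence $h=(h_{a+1},\dots,h_b)$ in $H$ such that

$$P_ih_i=P_ih_{i+1},\qquad a<i<b .$$

Its **states** are $h(a)=P_ah_{a+1}$ and $h(i)=P_ih_i$ for $i>a$. Its norm is $\|h\|=\max|h_i|$. Paths on adjacent intervals can be joined if their states at the common end agree. We identify each vector of $H$ with a constant path.

Denote by $[h]_I$ the least norm of a path on $I$ with the same end states as $h$. This is a seminorm. Denote by $P_I$ the orthogonal projection onto $F_a+F_b$. For a unit interval $I=[i-1,i]$ we have $[h]_I=|P_Ih_i|$.

Let $g$ be a standard Gaussian vector in $H$. The problem is to find a path which is bounded independently of $N$ and, on each unit interval, is close to $g$ with high probability.

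**Two estimates.** For a random path, or any random finite sequence $y$ in $H$, put

$$w(y)=\sup\{\|\mathbf E\varphi y\|:\mathbf E\varphi^2\le1\}=\max_i\|\mathbf E\,y_iy_i^T\|^{1/2}.$$

A linear map increases $w$ by at most its norm. The space of end states has dimension at most $2n$. An Auerbach basis in it gives at most $2n$ linear functionals $f_l$ with $|f_l(y)|\le[y]_I\le\sum_l|f_l(y)|$. Hence

$$\mathbf E[y]_I\le 2n\,w(y). \tag{1}$$

Next, for a random variable $\alpha\ge0$,

$$\mathbf E\,\alpha^2\mathbf 1_{\{\alpha>r\}}\le 8e^{-r^2/8}\,\mathbf Ee^{\alpha^2/4}. \tag{2}$$

Let $\alpha=|v|$, where $v$ is a centered Gaussian vector. The last expectation is at most $2^n$ if the covariance of $v$ has norm at most $1$ and rank at most $2n$. By Jensen's inequality it is at most $\sqrt2$ if $\mathbf E|v|^2\le1$.

**Steerability.** Call $[a,b]$ **$(j,K)$-steerable** if there are a $j$-dimensional subspace $U\subset F_b$ and a linear map $S$ from $U$ to the paths on $[a,b]$ such that

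$$(Sv)(a)=0,\qquad (Sv)(b)=v,\qquad \|Sv\|\le K|v| .$$

The property persists when $j$ is decreased. It also persists when the interval is extended to the left, since $Sv$ can be continued by zero. Every interval is $(0,K)$-steerable. Put $M=576n+1$.

**Lemma 1.** *If $J_1,\dots,J_M$ are consecutive $(j,24)$-steerable intervals, then $J_1\cup\dots\cup J_k$ is $(j,2)$-steerable for some $k\le M$.*

**Proof.** We construct a centered random path $y$ with zero initial state, one interval at a time. We maintain the conditions $\operatorname{Cov}y_i\le2\,\mathrm{Id}$ for all $i$, and

$$D_i:=P_i-\operatorname{Cov}y(i)\ge0$$

at the current right end $i$. Initially $\operatorname{tr}D_i=n$.

Continue the path across the next interval $J_k=[a,b]$ by the rule

$$y_{i+1}=y(i)+(\mathrm{Id}-P_i)\gamma_{i+1},$$

where the $\gamma_{i+1}$ are new independent standard Gaussian vectors. Then $\operatorname{Cov}y_{i+1}=\mathrm{Id}-D_i$ and $D_{i+1}=P_{i+1}D_iP_{i+1}$. Thus $\operatorname{Cov}y_i\le\mathrm{Id}$ on $J_k$, $D_b\ge0$, and $\operatorname{tr}D_b\le\operatorname{tr}D_a$.

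Suppose that the restriction of $D_b$ to $F_b$ has at least $j$ eigenvalues not exceeding $1/2$. Let $U$ be spanned by $j$ corresponding eigenvectors. The operator $\Sigma=\operatorname{Cov}y(b)$ leaves $U$ invariant and is at least $1/2$ on it. Put

$$Sv=\mathbf E\,\langle\Sigma^{-1}v,y(b)\rangle\,y,\qquad v\in U.$$

This path starts at zero and ends at $v$, and $\|Sv\|\le w(y)\langle\Sigma^{-1}v,v\rangle^{1/2}\le2|v|$. In this case the lemma is proved.

Otherwise the eigenvectors of $D_b$ with eigenvalues greater than $1/2$ span a subspace of $F_b$ of dimension at least $n-j+1$. It contains a unit vector $v$ from the domain of the steering map $S_k$ of $J_k$. Add $\gamma S_kv/24$ to $y$ on $J_k$, where $\gamma$ is a new independent standard normal variable. The covariances on $J_k$ remain at most $2\,\mathrm{Id}$, and $D_b$ becomes $D_b-vv^T/576\ge0$. Its trace has decreased by $1/576$, which cannot happen $M$ times. ∎

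A division of $I$ into consecutive intervals $J_1,\dots,J_k$ will be called **short** if $k\le M$. It will be called **uniform** if, for some $j$, the intervals $J_1,\dots,J_{k-1}$ are $(j,2)$-steerable and no subinterval of $I$ is $(j+1,24)$-steerable.

**Lemma 2.** *For a uniform division, consider the collections $p=(p^1,\dots,p^k)$, where $p^i$ is a path on $J_i$, with the norm $\max\|p^i\|$. There is a linear projection $\Psi$, of norm at most $14$, from this space onto the paths on $I$ with zero initial state.*

**Proof.** Write $J_i=[a_{i-1},a_i]$. For $i<k$ let $U_i,S_i$ be the steering data of $J_i$, and let $\Pi_i$ be the orthogonal projection onto $U_i$. Put $U_k=\{0\}$ and $\Pi_k=0$. We claim that every path $y$ on $[a_0,a_i]$, $1\le i<k$, with $y(a_0)=0$ satisfies

$$|y(a_i)-\Pi_iy(a_i)|\le\|y\|/6. \tag{3}$$

Indeed, let $\|y\|=1$ and let the left side equal $\kappa\in(0,1]$. The path $y'=(y-S_i\Pi_iy(a_i))/\kappa$ has norm at most $3/\kappa$ and ends at a unit vector $e\perp U_i$. The map $v+\lambda e\mapsto S_iv+\lambda y'$ has norm at most $(4+9/\kappa^2)^{1/2}\le4/\kappa$. So $[a_0,a_i]$ is $(j+1,4/\kappa)$-steerable, whence $\kappa<1/6$.

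For $d\in F_{a_{i-1}}$ let $E_id$ be the path on $J_i$ whose first term is $d$ and whose later terms are given by $h_{l+1}=P_lh_l$. It has initial state $d$ and norm $|d|$. Starting with $y(a_0)=0$, define $y=\Psi p$ successively by

$$d_i=y(a_{i-1})-p^i(a_{i-1}),\qquad y|_{J_i}=p^i+E_id_i-S_i\Pi_i\big((E_id_i)(a_i)\big).$$

This is a path depending linearly on $p$, and $\Pi_iy(a_i)=\Pi_ip^i(a_i)$. By (3), $|d_i|\le2\|p\|+\|y\|/6$. Therefore

$$\|y\|\le\|p\|+3\max|d_i|\le7\|p\|+\|y\|/2,$$

that is, $\|y\|\le14\|p\|$. If $p$ is itself a path with zero initial state, all the $d_i$ vanish and $y=p$. ∎

**Lemma 3.** *The interval $[0,N]$ can be reduced to unit intervals in at most $3n+1$ rounds, in each of which every current interval is left alone or undergoes a short or a uniform division.*

**Proof.** Define the rank of $I$ as the greatest $j$ for which some subinterval of $I$ is $(j,24)$-steerable. It is at most $n$. We show that $3j+1$ rounds suffice for rank $j$. For $j=0$ the division into unit intervals is uniform.

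Let $j\ge1$. Moving from left to right, repeatedly cut off the shortest initial segment which is $(j,24)$-steerable. Call these segments pieces. Since steerability persists under extension to the left, the remainder has rank less than $j$. The same is true of each piece with its last unit interval removed. Empty intervals are ignored.

Again moving from left to right, group the pieces into the shortest runs which are $(j,2)$-steerable. By Lemma 1 each run contains at most $M$ pieces, and fewer than $M$ pieces are left over.

In the first round divide $I$ into these runs and one last interval containing everything else. This division is uniform. In the second round use short divisions to obtain the pieces and the remainder. In the third round cut the last unit interval off each piece. Every resulting interval is a unit interval or has rank less than $j$, and induction applies. ∎

**Theorem 1.** *For $0<\delta\le1/2$ there is a path $h$ on $[0,N]$, depending measurably on $g$, such that always*

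$$\|h\|^2\le C\big(n+\log(1/\delta)\big),$$

*the end states of $h$ are those of a constant path, and*

$$\mathbf P\{[h-g]_{[i-1,i]}>\delta\}\le\delta,\qquad i=1,\dots,N.$$

**Proof.** Fix $r>0$ and put $\tau^2=8\cdot2^ne^{-r^2/8}$. For each division $I=J_1\cup\dots\cup J_k$ occurring in Lemma 3 we first construct a random path $y^I$ on $I$ with

$$\|y^I\|\le15r,\qquad \mathbf E[y^I-g]_J\le30n\tau\quad\text{for }J=I,J_1,\dots,J_k. \tag{4}$$

Suppose the division is short. The sequence equal to $P_{J_i}g$ on each $J_i$ is a path with the same states as $g$ at the division points. Let $y^I$ be this path if its norm is at most $r$, and zero otherwise. By (2), the norm of the alteration has mean square at most $M\tau^2\le(30n\tau)^2$.

Suppose the division is uniform, with $I=[a,b]$. Let $q$ be the path equal to $q^i=P_{J_i}(g-P_ag)$ on $J_i$. It has zero initial state, and $q+P_ag$ has the same states as $g$ at the division points. Put

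$$p^i=q^i\mathbf 1_{\{|q^i|\le r\}},\qquad y^I=\Psi p+P_ag\,\mathbf 1_{\{|P_ag|\le r\}} .$$

Then $\|y^I\|\le15r$. By (2), $w(p-q)\le\tau$. Since $\Psi q=q$, we obtain $w(y^I-q-P_ag)\le15\tau$, and (4) follows from (1).

We now assemble $h$. Begin with the constant path $h^0$, equal to $P_{[0,N]}g$ if this vector has length at most $r$ and to zero otherwise. Go through the divisions in the order of the rounds. When $I$ is divided, check whether

$$[h-y^I]_I\le1 .$$

If so, replace $h$ on $I$ by $y^I+e$, where $e$ is a path of least norm with the end states of $h-y^I$. For measurability, take among such paths the one with least $\sum|e_i|^2$. If the inequality fails, leave $h$ unchanged. The end states on $I$ are preserved. Hence $h$ remains a path with the end states of $h^0$, and $\|h\|\le15r+1$ at every stage.

Fix a unit interval. Let $[0,N]=I_0\supset\dots\supset I_\nu$, $\nu\le3n+1$, be the intervals leading to it, and put

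$$\Delta=[h^0-g]_{I_0}+\sum_{l<\nu}\Big([y^{I_l}-g]_{I_l}+[y^{I_l}-g]_{I_{l+1}}\Big).$$

By (2) and (4), $\mathbf E\Delta\le270n^2\tau$. A replacement on $I_l$ gives

$$[h_{\rm new}-g]_{I_{l+1}}\le[h_{\rm old}-g]_{I_l}+[y^{I_l}-g]_{I_l}+[y^{I_l}-g]_{I_{l+1}} .$$

If $\Delta\le1$, it follows by induction that the replacement is made on every $I_l$, $l<\nu$, and that finally $[h-g]_{I_\nu}\le\Delta$. Choose $r^2=C(n+\log(1/\delta))$ so that $270n^2\tau\le\delta^2$, and apply Markov's inequality. ∎

## II. Problem B

A **process** on $[t_1,t_2]$ is a pair $z=(x,u)$, with $x$ absolutely continuous and $u$ bounded and measurable, such that

$$dx/dt=A(t)x+B(t)u,\qquad (x(t_1),x(t_2))\in\mathfrak L,$$

where $\mathfrak L$ is a linear subspace. Let $X$ be the space of processes. It is required to find

$$V=\sup\{Q(z):\ z\in X,\ \ |L_j(t)z(t)|\le1\ \text{ for all } j \text{ and almost all } t\}.$$

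The $L_j$ are finitely many matrices of arbitrary rank, so pure phase constraints and mixed constraints are both allowed. Let $W$ be the supremum of $|Q|$ on the same set.

**Assumptions.** $B_1$. The functional has the form

$$Q(z)=\int_{t_1}^{t_2}u^TR(t)u\,dt+Q_0(x(t_1),u),$$

where $Q_0$ is the quadratic form of a compact self-adjoint operator in the Hilbert norm $\|z\|_2^2=|x(t_1)|^2+\int|u|^2dt$. The matrices $A,B,L_j,R$ are measurable and bounded.

$B_2$. For some $c>0$ we have $\max_j|L_j(t)z|\ge c|z|$ for all $t$ and all vectors $z=(x,u)$.

$B_3$. The coordinates of $x$ and $u$ are distributed among finitely many sectors. Each equation, boundary condition and constraint involves only one sector. Each sector has at most $n$ phase coordinates and at most $m$ constraints, where $n,m\ge1$.

Assumption $B_1$ covers every quadratic form of Bolza type with bounded coefficients in $x$, $u$ and any number of further, unconstrained phase coordinates which start at zero and obey linear equations driven by $x$ and $u$. These coordinates are not counted in $n$. If the admissible processes are uniformly bounded, $B_2$ can be secured by one redundant constraint in each sector. The number $c$ does not enter the estimates.

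Put

$$|z|_t=\max_j|L_j(t)z(t)|,\qquad \|z\|=\operatorname*{ess\,sup}_t|z|_t .$$

The admissible set is the unit ball of $X$. A finite family of processes $z_k$ will be called **normalized** if $\sum_k|L_j(t)z_k(t)|^2\le1$ for all $j$ and almost all $t$.

A **random process** $Z$ is a jointly measurable function of chance and time, with realizations in $X$ and $\mathbf E\|Z\|^2<\infty$. Put

$$s(Z)=\max_j\operatorname*{ess\,sup}_t\big(\mathbf E|L_j(t)Z(t)|^2\big)^{1/2}.$$

Note that $\|\mathbf E\varphi Z\|\le s(Z)$ whenever $\mathbf E\varphi^2\le1$.

**Theorem 2.** *Assume $B_1$–$B_3$. Let $\Gamma=\sum g_kz_k$, where the family $z_k$ is normalized and the $g_k$ are independent standard normal variables. For $0<\delta\le1/2$ there is a random process $\xi$ such that*

$$\|\xi\|^2\le C\big(n+\log(m/\delta)\big)\ \text{ always},\qquad s(\xi-\Gamma)\le\delta .$$

**Proof.** Both $\|\cdot\|$ and $s$ are maxima over the sectors, so it suffices to treat one sector. Adding zero processes to the family, we may suppose that $g=(g_k)$ lies in a space $H$ of dimension at least $n$. The map $Tv=\sum v_kz_k$ from $H$ to $X$ has norm at most $1$, and $\Gamma=Tg$.

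Fix $\sigma\in(0,1/2]$. Divide $[t_1,t_2]$ into intervals $J_1,\dots,J_N$ of a small length $\beta$. For the $i$-th division point choose an $n$-dimensional subspace $F_i\subset H$ such that the state of $Tv$ at that point depends only on $P_iv$.

*Truncation on one interval.* On $J_i$ write $\Gamma=TP_{i-1}g+\Gamma'$. The two terms are independent, and $\Gamma'=(x',u')$ has zero initial state on $J_i$. Put $\lambda(t)=\min(1,r/|\Gamma'|_t)$. If $|g|\le\beta^{-1/2}$, let $\eta'$ be the solution on $J_i$ with zero initial state and control $\lambda u'$. Otherwise put $\eta'=0$.

In the first case $|u'|\le|g|/c$, so the states of both $\Gamma'$ and $\eta'$ are $O(\beta^{1/2})$ on $J_i$. Consequently

$$L_j\eta'=\lambda L_j\Gamma'+O(\beta^{1/2})$$

uniformly in $i$, $t$ and such $g$. The second case contributes $o(1)$ to the mean square error as $\beta\to0$, since $H$ is fixed and $\|\Gamma'\|\le|g|$. Moreover $\mathbf E|L_j\Gamma'|^2\le1$, so (2) gives

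$$\mathbf E\,|\Gamma'|_t^2\,\mathbf 1_{\{|\Gamma'|_t>r\}}\le16m\,e^{-r^2/8}.$$

Put $\eta_i=\eta'+TP_{i-1}g\,\mathbf 1_{\{|P_{i-1}g|\le r\}}$. Take $r^2=C(n+\log(m/\sigma))$, and then take $\beta$ sufficiently small. On every $J_i$ we obtain

$$\|\eta_i\|\le2r+1,\qquad s(\eta_i-\Gamma)\le\sigma. \tag{5}$$

*Joining the intervals.* Apply Theorem 1 with $\sigma$ in place of $\delta$, and let $\zeta$ equal $Th_i$ on $J_i$. Its state is continuous at the division points. Its end states are those of a process $Tv$. Hence $\zeta\in X$, and $\|\zeta\|\le\|h\|$.

Consider the space of all solutions on $J_i$, modulo those with zero end states. Choose an Auerbach basis of this quotient. We obtain at most $2n$ solutions $e_l$ with $\|e_l\|\le2$, and functionals $f_l$ of norm at most $1$ depending only on the end states, such that $\sum f_l(z)e_l$ has the end states of $z$. Put

$$\chi_i=\sum_lf_l(\zeta-\eta_i)\,e_l .$$

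On $J_i$ the solution $\zeta-\Gamma$ has the end states of $TP_{[i-1,i]}(h_i-g)$. Thus, with probability at least $1-\sigma$, all the numbers $|f_l(\zeta-\Gamma)|$ are at most $\sigma$. By (5), $\mathbf E|f_l(\Gamma-\eta_i)|\le\sigma$. It follows that

$$\mathbf P\{\|\chi_i\|>8n\sqrt\sigma\}\le2\sqrt\sigma .$$

On $J_i$ let $\xi=\eta_i+\chi_i$ if $\|\chi_i\|\le8n\sqrt\sigma$, and $\xi=\zeta$ otherwise. At all division points $\xi$ has the states of $\zeta$, so $\xi\in X$. If $8n\sqrt\sigma\le1$, then $\xi$ and all the $\eta_i$ are bounded by a number $\rho$ with $\rho^2=C(n+\log(m/\sigma))$, and

$$s(\xi-\Gamma)\le\sigma+8n\sqrt\sigma+2\rho\,(2\sqrt\sigma)^{1/2}.$$

It remains to take $\sigma=(\delta/nm)^{C_1}$ with a sufficiently large absolute constant $C_1$. ∎

## III. Grothendieck's inequality for processes

Let $b$ be a bilinear form on $X$ which is continuous in the norm $\|\cdot\|_2$. Denote by $\|b\|$ the supremum of $|b|$ over pairs of admissible processes. Denote by $K(b)$ the supremum of $|\sum_kb(z_k,z'_k)|$ over pairs of normalized families. It is finite, because $B_2$ and the differential equation give

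$$\|z\|_2^2\le\mathrm{const}\sum_j\int|L_jz|^2dt \tag{6}$$

with a constant depending on the system.

Random processes reduce to families as follows. Take an orthonormal basis $\varphi_k$ of the square-integrable random variables, and put $z_k=\mathbf E\varphi_kZ$, $z_k'=\mathbf E\varphi_kZ'$. The relations of Bessel and Parseval give

$$\sum_k|L_jz_k|^2\le s(Z)^2,\qquad \mathbf E\,b(Z,Z')=\sum_kb(z_k,z_k'). \tag{7}$$

In particular, $|\mathbf E\,b(Z,Z')|\le K(b)\,s(Z)\,s(Z')$.

**Theorem 3.** *Under $B_1$–$B_3$, every bilinear form continuous in $\|\cdot\|_2$ satisfies*

$$K(b)\le C(n+\log2m)\,\|b\| .$$

**Proof.** Given two normalized families, form $\Gamma=\sum g_kz_k$ and $\Gamma'=\sum g_kz'_k$. Let $\xi,\xi'$ be supplied by Theorem 2. Since

$$b(\Gamma,\Gamma')-b(\xi,\xi')=b(\Gamma-\xi,\Gamma')+b(\xi,\Gamma'-\xi')$$

and $s(\xi)\le1+\delta$, we have

$$\Big|\sum_kb(z_k,z_k')-\mathbf E\,b(\xi,\xi')\Big|\le3\delta K(b). \tag{8}$$

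For $\delta=1/6$ this gives $K(b)\le C(n+\log2m)\|b\|+K(b)/2$. ∎

When each sector consists of one scalar control with $|u|\le1$, this is the classical inequality, apart from the value of the constant.

## IV. Accuracy of the sufficient condition

For bounded measurable $\varepsilon_j(t)\ge0$ consider on $X$ the Lagrange function

$$Q(z)+\sum_j\int\varepsilon_j\big(1-|L_jz|^2\big)dt .$$

It is concave exactly when

$$Q(z)\le\sum_j\int\varepsilon_j|L_jz|^2dt\qquad\text{for all }z\in X. \tag{9}$$

This is the second-order condition of ($^1$), Theorem 4, imposed on the solutions of the linear equations. Under (9) the maximum of the Lagrange function is $\sum_j\int\varepsilon_j\,dt$. We define $V^*$ as the infimum of this quantity over all multipliers satisfying (9). Clearly $V\le V^*$. Equality holds if such multipliers also satisfy the stationarity and complementary slackness conditions at an admissible process.

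**Lemma 4.** *The number $V^*$ equals the supremum $\widehat V$ of $\sum Q(z_k)$ over normalized families. It does not change if only multipliers taking finitely many values are allowed.*

**Proof.** Summing (9) over a family gives $\widehat V\le V^*$.

For the converse, partition $[t_1,t_2]$, up to a null set, into finitely many measurable cells of positive measure and diameter at most $\beta$, on each of which the matrices $L_j$ and $R$ vary by at most $\beta$. Let $V_\beta$ be the supremum of $\sum Q(z_k)$ over finite families for which the mean of $\sum_k|L_jz_k|^2$ over every cell is at most $1$, for all $j$. By (6), $\sum\|z_k\|_2^2$ is bounded on these families independently of $\beta$. In particular $V_\beta$ is finite.

The vectors formed by $\sum Q(z_k)$ and these means, for arbitrary finite families, fill a finite-dimensional convex cone. The zero family satisfies the constraints strictly. The multiplier rule of convex programming therefore gives $\varepsilon_j\ge0$, constant on the cells, for which the Lagrange function is at most $V_\beta$ on $X$. By homogeneity (9) holds and $\sum\int\varepsilon_j\,dt\le V_\beta$. It remains to show that $V_\beta\le\widehat V+o(1)$ as $\beta\to0$.

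Identify each cell, as a measure space, with a circle. Let $\pi_\theta$ rotate every cell through the fraction $\theta$ of a turn, where $\theta$ is uniformly distributed on $[0,1]$. Take a family $z_k=(x_k,u_k)$ allowed in the definition of $V_\beta$. Replace $u_k$ by $u_k\circ\pi_\theta$, keeping the initial state.

The change in the control has zero mean on each cell. The operators of averaging over cells converge strongly to the identity in $L^2$. Hence the norm of any fixed compact operator, restricted to functions with zero cell means, tends to zero. In particular the state changes uniformly by $o(1)\|z_k\|_2$.

Restore the boundary condition by subtracting a solution from a fixed finite-dimensional complement of $X$ in the space of all solutions. This correction is also uniformly $o(1)\|z_k\|_2$. Since $x_k$ varies by $O(\beta^{1/2})\|z_k\|_2$ on a cell, the resulting random processes satisfy

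$$Z_k(t)=z_k(\pi_\theta t)+o(1)\|z_k\|_2,\qquad Q(Z_k)=Q(z_k)+o(1)\|z_k\|_2^2 .$$

The second relation uses the compactness of $Q_0$ and the small variation of $R$ on cells. All the estimates are uniform in $\theta$ and in the family.

For fixed $t$ the point $\pi_\theta t$ is uniformly distributed over its cell. The cell means of $\sum|z_k|^2$ are bounded by virtue of $B_2$. Thus

$$\sum_k\mathbf E|L_j(t)Z_k(t)|^2\le1+o(1)$$

almost everywhere. Expanding each $Z_k$ as in (7), we get $\sum\mathbf EQ(Z_k)\le(1+o(1))\widehat V$, as required. ∎

**Theorem 4.** *Assume $B_1$–$B_3$. If $V=0$, then $V^*=0$. If $V>0$, there are measurable multipliers $\varepsilon_j(t)\ge0$, taking finitely many values, for which the Lagrange function is concave on $X$ and*

$$V\le\sum_j\int_{t_1}^{t_2}\varepsilon_j\,dt\le C\Big(n+\log2m+\log\frac WV\Big)V .$$

**Proof.** Let $b$ be the symmetric bilinear form of $Q$. The identity

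$$b(z,z')=Q\Big(\frac{z+z'}2\Big)-Q\Big(\frac{z-z'}2\Big)$$

gives $\|b\|\le2W$. Apply (8) with $z'_k=z_k$ and $\xi'=\xi$. Since $Q(\xi)\le V\|\xi\|^2$, Theorem 3 and Lemma 4 yield

$$V^*\le C\big(n+\log(m/\delta)\big)V+C\delta\,(n+\log2m)\,W,\qquad0<\delta\le1/2. \tag{10}$$

If $V=0$, let $\delta\to0$. Otherwise take $\delta=V/(2W)$, and use Lemma 4 to choose multipliers with $\sum\int\varepsilon_j\,dt\le2V^*$. ∎

The construction of Section I is needed only for the proof. In the nonnegative case a good process can be obtained from a nearly optimal normalized family by solving one convex problem, as in the rounding procedure of ($^3$).

**Corollary 1.** *Suppose in addition that $Q\ge0$ on $X$. Then $V^*\le C(n+\log2m)V$. Moreover, take a normalized family with $\sum Q(z_k)\ge V^*/2$ and put $\Gamma=\sum g_kz_k$. Let $\hat z$ be a measurably chosen admissible process maximizing the linear functional $b(\Gamma,\cdot)$. Then*

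$$\mathbf EQ(\hat z)\ge\frac{V^*}{C(n+\log2m)} .$$

**Proof.** The first assertion holds because $W=V$. For the second we may assume $V^*>0$. Apply Theorem 2 with $\delta=1/4$, and let $\rho$ be the resulting bound for $\|\xi\|$. By (7) and Lemma 4,

$$\mathbf EQ(\xi-\Gamma)\le V^*/16\le\mathbf EQ(\Gamma)/8 .$$

The Cauchy–Schwarz inequality gives $\mathbf E\,b(\Gamma,\xi)\ge\mathbf EQ(\Gamma)/2$. Since $\xi/\rho$ is admissible, $\mathbf E\,b(\Gamma,\hat z)\ge\mathbf EQ(\Gamma)/(2\rho)$. A second application of the same inequality gives $\mathbf EQ(\hat z)\ge\mathbf EQ(\Gamma)/(4\rho^2)$. ∎

Inhomogeneous equations and boundary conditions are removed by subtracting a strictly admissible process and measuring the functional from its value there. This leads to the following statement. A dependence on the margin of the same form occurs in finite dimensions in ($^{14}$).

**Corollary 2.** *Under $B_1$–$B_3$, replace the functional by $Q+2\ell$, where $\ell$ is linear and continuous in $\|\cdot\|_2$. Replace the constraints by $|L_jz+d_j(t)|\le1$, where the $d_j$ are measurable and $|d_j|\le1-\mu$, $0<\mu\le1$. Let $V_1>0$ and $W_1$ be the suprema of the new functional and of its modulus on the new admissible set. Then there are bounded $\varepsilon_j\ge0$ such that for all $z\in X$*

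$$Q(z)+2\ell(z)+\sum_j\int\varepsilon_j\big(1-|L_jz+d_j|^2\big)dt\le\frac C{\mu^2}\Big(n+\log2m+\log\frac{W_1}{V_1}\Big)V_1 .$$

**Proof.** Adjoin to the centered problem a sector consisting of a constant coordinate $x_0$ with $|x_0|\le1$, and consider the form $Q(z)+2x_0\ell(z)$. If $\|z\|\le1$, both $\mu z$ and $-\mu z$ satisfy the new constraints. For the enlarged centered problem we therefore have $V\le V_1/\mu^2$ and $W\le W_1/\mu^2$.

Apply (10) with $\delta=V_1/(2W_1)$ and choose corresponding multipliers. In (9) put $x_0=1$ and use

$$|L_jz|^2\le4-2\big(1-|L_jz+d_j|^2\big).$$

The doubled multipliers have the required property. ∎

## V. Sharpness of the estimate

None of the three terms in Theorem 4 can be replaced by a term of smaller order. In the examples the time interval is $[0,1]$, and $e(t)$ is a measurable map carrying Lebesgue measure to the uniform distribution on the unit sphere of $\mathbb R^d$.

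a) **The number of phase coordinates.** Let $d=n$ and $dx/dt=0$, with free ends and no control. Take $Q=|x(1)|^2$ and the single constraint

$$\langle e(t),x\rangle^2+|x|^2/n\le1 .$$

Then $W=V\le1$. The coordinate vectors divided by $\sqrt2$ form a normalized family, so $V^*\ge n/2$. This example uses a constraint depending on time; we make no claim of sharpness in $n$ for constant coefficients.

b) **The number of constraints.** Let $u\in\mathbb R^d$, with no phase coordinates, and $Q=\int|u|^2dt$. Impose $|\langle v_j,u\rangle|\le1$, where the $v_j$ form a $1/2$-net of the unit sphere with $m\le5^d$ points. Then $W=V\le4$. The constant coordinate vectors form a normalized family, so $V^*\ge d\ge\log m/\log5$.

c) **Indefiniteness.** This example is modeled on ($^{6,15}$). Let $u$ be scalar with $|u|\le1$, let $\delta$ be small, and put

$$Q(u)=d\,\Big|\int e(t)u\,dt\Big|^2-(1-\delta)\int u^2dt .$$

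The first term is $\|Pu\|_2^2$, where $P$ is the orthogonal projection onto the span of the coordinates of $e(t)$. These coordinates form a normalized family, so $V^*\ge\delta$. Also $W\le1$.

Let $u$ be admissible with $Q(u)>0$, and put $a=\|Pu\|_2\le1$. From

$$Q(u)=\delta a^2-(1-\delta)\|u-Pu\|_2^2$$

we get $\|u-Pu\|_2^2\le2\delta a^2$. The function $Pu$ is distributed as $a\sqrt d\,e_1(t)$, while $|u|\le1$. Hence the set where $\sqrt d\,|e_1|\ge1+1/a$ has measure at most $2\delta$.

As $d\to\infty$, the distribution of $\sqrt d\,e_1$ tends to the standard normal law. For small $\delta$ and sufficiently large $d$ it follows that $2/a\ge1+1/a\ge\sqrt{\log(1/\delta)}$. Thus $V\le4\delta/\log(1/\delta)$.

The ratio $\varrho=V^*/V$ is therefore at least $\frac14\log(1/\delta)$, and so can be arbitrarily large. At the same time

$$\log(W/V)\le\log(\varrho/\delta)\le5\varrho .$$

Hence the term $\log(W/V)$ is needed even when $n=m=1$.
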